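# The Most Probable Ancestor Order: Tight Limits under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Parviainen and Koivisto for ancestor relations in Bayesian networks yields, in single-exponential time, the posterior distribution of the descendants of one node. We determine how far this extends to many nodes when the indegree is unrestricted. The ancestor relations of a network on $n$ nodes form a partial order, and a single posterior sample approximates the most probable such order within a factor of $2^{n^2/4+O(n)}$. We prove that no single-exponential algorithm improves the constant $1/4$, assuming the randomized Satisfiability Hypothesis. Deduction from a maximum a posteriori network has worst-case constant exactly $1/2$. For $k=n^{\alpha}$ given nodes, the most probable descendant sets can be found in time $2^{O(kn)}$ but, under the same hypothesis, not in time $2^{O(n+(kn)^{1-\varepsilon})}$. The lower bounds hold even for the BDeu score with uniform priors, on binary data given as a table of counts.

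## 1 Introduction

When a directed acyclic graph (DAG) is read causally, its directed paths tell which variables can influence which. These *ancestor relations* are attractive targets for learning, because contracting unobserved nodes preserves them among the observed ones. Data seldom single out one DAG, so Friedman and Koller [5] proposed to average path features over the posterior distribution.

Parviainen and Koivisto [14] made this averaging exact under order-modular priors. Their algorithm takes $O(n^2 3^n)$ time for all pairs among $n$ nodes. It keeps track of the descendants of one source node, and so it gives the posterior of that node's whole descendant set. In their experiments, averaging outperformed deduction from a maximum a posteriori (MAP) DAG. Later work extended the pairwise computation to modular priors [2, 15]. He, Tian and Wu [8] pointed out that these pairwise probabilities do not determine the probabilities of combined path features, and gave an exact sampler for estimating the latter. On the negative side, structure learning is NP-hard [3] and weighted counting of DAGs is #P-hard [7]. Such results leave room for single-exponential algorithms, that is, for time $2^{O(n)}$.

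Here we ask whether averaging remains feasible for all the ancestor relations together. They form a partial order, which we call the *ancestor order*. Claims made pair by pair need not form a partial order at all, and a MAP DAG ignores the many other DAGs that may share one order. The natural joint estimate is the ancestor order of largest posterior probability. We know of no earlier bounds specific to this problem.

We give three results.

- (a) A single posterior sample approximates the optimum within $2^{n^2/4+O(n)}$, and the constant $1/4$ is the best possible in single-exponential time. For deduction from a MAP DAG the constant is $1/2$.
- (b) Tracking the descendants of $k$ sources costs $2^{O(kn)}$ time, and the exponent cannot be lowered to $n+(kn)^{1-\varepsilon}$ when $k$ is a power of $n$. Finding the most probable ancestor order requires time $2^{n^{2-o(1)}}$.
- (c) The lower bounds persist for the BDeu score with uniform priors, on data given by counts.

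The lower bounds need unbounded indegree. They assume the Satisfiability Hypothesis of Stearns and Hunt [18], in its randomized form for randomized algorithms. This hypothesis is unaffected by the recent refutations of the Exponential Time Hypothesis; see the account by the MIT Hardness Group [13].

Section 2 defines the problem and proves the upper bounds, which are simple. Section 3 proves the lower bounds, and Section 4 discusses their scope.

## 2 Bayesian Discovery of the Ancestor Order

We use the model of [10, 14]. A DAG on $N=\{1,\dots,n\}$ is an arc set $A$, with parent sets $A_v$. For a linear order $L$, the predecessors of $v$ form the set $L_v$. Given data $D$, the posterior is

$$p(A\mid D)\ \propto\ \sum_{L\supseteq A}\ \prod_{v\in N}\rho_v(L_v)\,\beta_v(A_v),\qquad \beta_v(A_v)=q_v(A_v)\,p(D_v\mid D_{A_v},A_v),$$

where the non-negative functions $\rho_v$ and $q_v$ specify the prior.

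Write $s\rightsquigarrow t$ if $s$ is an ancestor of $t$. For a set $K\subseteq N$ of $k\ge1$ nodes, let

$$A_K^+=\{st: s\in K,\ s\rightsquigarrow t\text{ in }A\}.$$

For $R\subseteq K\times N$, let $p(R\mid D)$ be the posterior probability that $A_K^+=R$. Our problem is to find an $R$ that maximizes $p(R\mid D)$. For $K=\{s\}$ the answer can be read from the table $g_s(N,\cdot)$ of [14]. For $K=N$ it is the most probable ancestor order.

An algorithm has *ratio* $r$ if its output has at least $1/r$ times the largest posterior probability. A randomized algorithm must achieve this with probability at least $2/3$.

### 2.1 Computation

Put $R_v=\{s: sv\in R\}$. Induction along a topological ordering shows that $A_K^+=R$ if and only if every node $v$ satisfies

$$R_v=\bigcup_{u\in A_v}\bigl(R_u\cup(\{u\}\cap K)\bigr). \tag{1}$$

This condition extends the dynamic programming of [14] to several sources. For the upper bounds we count arithmetic operations on given tables $\rho_v,\beta_v$.

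**Theorem 1.**

(a) *An optimal $R$ can be found in $2^{O(kn)}$ operations.*

(b) *For $K=N$, returning the ancestor order of one posterior sample takes $O(n^22^n)$ operations and has ratio $2^{n^2/4+O(n)}$.*

(c) *For $K=N$, returning the ancestor order of a MAP DAG has worst-case ratio $2^{n^2/2\pm O(n\log n)}$.*

*Proof.* (a) For each $S\subseteq N$ and each tuple $(R_v)_{v\in S}$, tabulate the total weight of the linear orders and compatible DAGs on $S$ that satisfy (1). There are $(2^k+1)^n$ entries. Each is a sum over the last node $v$ and the sets $A_v\subseteq S\setminus\{v\}$ satisfying (1). The summand is $\rho_v(S\setminus\{v\})\beta_v(A_v)$ times the entry for $S\setminus\{v\}$. Return a largest entry with $S=N$.

(b) The sampler of [8], with full zeta transforms, uses $O(n^22^n)$ operations. Kleitman and Rothschild [9] showed that the number of partial orders on $N$ is $\Pi_n=2^{n^2/4+O(n)}$. The orders of posterior probability below $1/(3\Pi_n)$ have total probability below $1/3$, so the ratio is at most $3\Pi_n$.

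(c) There are at most $n!\,2^{\binom n2}$ DAGs. A MAP DAG, and hence its ancestor order, has at least the reciprocal probability.

For a matching example, let $\rho_v\equiv1$. Let $\beta_v(U)=1$ if $U=\emptyset$ or $v-1\in U\subseteq\{1,\dots,v-1\}$, and let $\beta_v(U)=0$ otherwise. The empty DAG is the unique MAP DAG, and its ancestor order has weight $n!$. The linear order $1,2,\dots,n$ is the ancestor order of $2^{\binom{n-1}2}$ DAGs, each of weight one. □

## 3 Lower Bounds

Let the *size* $M$ of a 3-CNF formula be its number of variables plus clauses. The *Satisfiability Hypothesis* (SH) states that satisfiability of such formulas cannot be decided in time $2^{O(M^{1-\varepsilon})}$ for any $\varepsilon>0$ [18; 13, Lemma 2.1]. Randomized SH states the same for bounded-error algorithms.

The next two theorems hold for deterministic algorithms under SH and for randomized algorithms under randomized SH. They hold for each of two input classes separately.

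- *Tables.* The input lists values $\beta_v(U)\in\{0,1\}$, and $\rho_v\equiv1$.
- *Counts.* The input is a contingency table of $n$ binary variables, with $O(n^2)$-bit counts. The score is BDeu with equivalent sample size 1, and $\rho_v\propto1$, $q_v\propto1$.

**Theorem 2.** *There is a constant $\theta\in(0,1)$ for which SH implies the following. For every integer $\ell\ge1$ and every $\varepsilon>0$, no algorithm for $K=N$ has ratio*

$$2^{(1-\theta^\ell)^2n^2/4}$$

*and runs in time $2^{O(n^{1+1/\ell-\varepsilon})}$.*

Taking $\ell$ large shows that for every $\varepsilon>0$ there is a $\delta>0$ such that ratio $2^{(1/4-\varepsilon)n^2}$ is unattainable in time $2^{O(n^{1+\delta})}$. This matches Theorem 1(b). Taking $\ell=1$ shows that even some ratio $2^{\Omega(n^2)}$ is unattainable in time $2^{O(n^{2-\varepsilon})}$. The counterpart of Theorem 1(a) is as follows.

**Theorem 3.** *Assume SH, and let $\theta$ be as above. For every rational $\alpha\in(0,1]$ and every $\varepsilon>0$, no algorithm has ratio $2^{(1-\theta)^2kn}$ and runs in time $2^{O(n+(kn)^{1-\varepsilon})}$, even if it need only work when $n^{\alpha-\varepsilon}\le k\le n^{\alpha+\varepsilon}$.*

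The proofs rest on one observation. If a longer path already joins $s$ to $t$, the arc $st$ can be added or removed without changing the ancestor order. Each such pair doubles the number of DAGs supporting the order. We therefore build a core of $o(n)$ nodes between $n/2$ sources and $n/2$ sinks. The core can connect almost all of the $n^2/4$ pairs if a formula is satisfiable, and almost none otherwise. The difficulty is that the formula must be polynomially larger than $n$.

Asymptotic notation below refers to $M\to\infty$.

### 3.1 Constraints with Long Labels

A *constraint graph* is a multigraph whose vertices take labels in $\{0,1\}^b$ and whose edges carry constraints on the labels of their ends. Its *gap* is the least fraction of edges violated by a labeling. A loop counts twice in the degree. We use three published facts.

- **Short PCPs** [4]. A formula of size $M$ can be transformed in polynomial time into a constraint graph with $b=O(1)$ and $M\log^{O(1)}M$ edges. The gap is zero if the formula is satisfiable and $\Omega(1)$ otherwise.
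- **Preprocessing** [4, Lemma 1.9]. There are constants $d$, $\lambda<1$ and $c_0>0$, independent of $b$, such that every constraint graph can be made $d$-regular, with a random walk matrix of norm at most $\lambda$ on vectors of mean zero. The label set is kept, the number of edges grows by a constant factor, and a gap $g$ becomes a gap in $[c_0g,g]$. This takes polynomial time.
- **Routing** [11, Sect. 3.2]. The Beneš network has levels $0,\dots,2j$ of $2^j$ nodes each, and $4j2^j$ links between consecutive levels. Any matching from the first level to the last can be routed, in polynomial time, along node-disjoint paths.

The first lemma packs a formula into few vertices. Results of this kind are known from parameterized inapproximability [1, 6], and we claim no novelty for its method. We prove it for the parameters we need, using routing as in [16] and gap amplification in the manner of [4, 17].

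**Lemma 1.** *There are constants $d$ and $\gamma_0>0$ with the following property. For each fixed rational $\tau\in(0,1/2]$, a formula of size $M$ can be transformed in time $2^{M^{\tau+o(1)}}$ into a loopless $d$-regular constraint graph with at most $M^{1-\tau+o(1)}$ vertices and $b=M^{\tau+o(1)}$. The gap is zero if the formula is satisfiable, and at least $\gamma_0$ otherwise.*

*Proof.* Let $G_0$ be the preprocessed short PCP. By taking disjoint copies we may assume it has at least $M$ vertices. Put $b_0=\lceil M^\tau\rceil$, and split the vertices into $2^j$ blocks of size at most $b_0$, with $j$ minimal. Orient the edges arbitrarily. They form a bipartite multigraph from tail blocks to head blocks, of degree at most $db_0$. Split it into $db_0$ matchings and route each.

Now view the Beneš network as a constraint graph, identifying its first and last levels with the blocks. The label of a block lists the labels of its vertices. The label of an inner node lists one value for each path through it. Along the path of an edge $uv$, the links require that the label of $u$ is copied from node to node. The last link instead requires that the copied value and the label of $v$ satisfy the constraint of $uv$.

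Labels have $O(b_0)$ bits, and gap zero is preserved. Every violated edge of $G_0$ has a violated link on its path, and a link lies on at most $db_0$ paths. Hence the gap of an unsatisfiable instance is $\Omega(1/j)=\Omega(1/\log M)$.

We next describe a round that amplifies a gap $g$. Preprocess the graph and fix a constant $t$. The new label of a vertex holds an *opinion* on the label of each vertex within distance $2t$. Create one new edge for every walk of length $2t$ and every nonempty prefix of it, joining the two ends of the prefix. Its constraint tests every step of the prefix: the two ends must have equal opinions on both vertices of the step, and these opinions must satisfy the step's constraint. A random new edge is thus a random walk whose length is uniform in $\{1,\dots,2t\}$. Gap zero is preserved, and the number of edges and the label length grow by constant factors.

Fix a new labeling. For a vertex $u$, consider the opinion on $u$ held at the end of a random walk from $u$ whose length is uniform in $\{0,\dots,t-1\}$. Let $\psi(u)$ be a most likely opinion and $p_u$ its probability. The labeling $\psi$ violates a set $F$ comprising a fraction $f\ge c_0g$ of the edges. In a random new edge, let $X$ count the steps that lie in $F$, fail their test, and have fewer than $t$ steps on either side.

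Condition on a step $uv\in F$, with the numbers of steps before and after it independent and uniform in $\{0,\dots,t-1\}$. The two ends of the walk are then independent. They agree on $u$ with probability at most $p_u$, and on $v$ with probability at most $p_v$. With probability $p_up_v$, the first end holds $\psi(u)$ and the second holds $\psi(v)$, and then the test fails. So it fails with probability at least $\max\{1-p_u,1-p_v,p_up_v\}\ge1/4$. Summing over the $t^2$ pairs of lengths gives

$$\mathbb E X\ \ge\ t^2\cdot\frac1{2t}\cdot\frac f4=\frac{tf}8 .$$

Let $W$ be the walk matrix and $x(u)$ the fraction of edges at $u$ that lie in $F$. With the averaged inner product, two steps $i$ positions apart both lie in $F$ with probability $\langle x,W^{i-1}x\rangle\le f^2+\lambda^{i-1}f$. Hence $\mathbb EX^2\le2tf\,(1+4tf+2/(1-\lambda))$, and

$$\Pr(X>0)\ \ge\ \frac{(\mathbb EX)^2}{\mathbb EX^2}\ \ge\ c_1\min\{tf,1\}$$

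for an absolute constant $c_1>0$. If $t\ge2/(c_0c_1)$, the new gap is at least $\min\{2g,c_1\}$.

After $O(\log\log M)$ rounds the gap is constant, at a polylogarithmic cost in size and label length. Preprocess once more. To remove loops, take two copies of the graph and replace the two copies of each loop by two parallel edges between the copies of its vertex. These edges require equal labels that satisfy the loop. This keeps the degree, preserves gap zero, and does not decrease the gap. □

### 3.2 From Constraints to Paths

A *layered system* is a set of nodes divided into ordered layers. Each node $v$ has a nonempty family $\mathcal F_v$ of permitted parent sets. The family is closed under subsets and uses only nodes of earlier layers. A DAG is *legal* if $A_v\in\mathcal F_v$ for all $v$, and an arc is *possible* if it occurs in a legal DAG.

The first layer consists of *inputs* and the last of *outputs*. The *value* of the system is the largest fraction of input–output pairs that one legal DAG connects by directed paths.

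The next lemma is the main step. In each of its $\ell$ stages, consistent labels select complementary halves of a set, a device from the hardness of set cover [12]. Inconsistent labels lose a constant fraction of the paths. We wire the stages so that these losses multiply, while in the satisfiable case the paths spread almost independently.

**Lemma 2.** *There is a rational constant $\theta_0\in(0,1)$ with the following property. Fix an integer $\ell\ge1$ and rationals $\mu>0$ and $0<\tau\le1/(\ell+1)$. From a formula of size $M$ one can construct, in time $2^{M^{\tau+o(1)}}$, polynomially many layered systems. They have $w=M^{1-\tau+o(1)}$ outputs, $Q=M^{\ell\tau+o(1)}$ inputs with $Q=o(w)$, $O(1)$ layers, $O(w)$ nodes and $O(wQ)$ possible arcs. For large $M$:*

(i) *if the formula is satisfiable, some system has value at least $\mu/(1+\mu)-o(1)$;*

(ii) *otherwise, every system has value at most $\mu\theta_0^{2\ell}$.*

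*Proof.* Take the graph $G$ of Lemma 1. We may assume that each edge has a satisfying pair of labels, since otherwise the formula is unsatisfiable and a system without arcs will do. Let $r=6b$. The greedy Gilbert–Varshamov construction gives, in time $2^{O(b)}$, a code $E:\{0,1\}^b\to\{0,1\}^r$ of minimum distance at least $r/4$. Put

$$\Delta=\lceil\log^2M\rceil,\qquad \Lambda=(d+2)\,r\Delta,\qquad Q=\lceil\Lambda^\ell/\mu\rceil .$$

A *gate* is an incident vertex–edge pair $g=(u,e)$ of $G$, and $u$ and $e$ are its two *helpers*. Take just enough disjoint copies of $G$ that the number $\Gamma$ of gates is at least $\max\{M^{1-\tau},\Lambda^\ell\log M\}$. Choose a prime $w\in[\Gamma,2\Gamma]$. As $\ell\tau\le1-\tau$, we have $w=M^{1-\tau+o(1)}$ and $\Lambda^\ell=o(w)$.

Number the gates $0,\dots,\Gamma-1$, and assign to each $x\in\mathbb Z_w=\{0,\dots,w-1\}$ the gate $x\bmod\Gamma$. Every gate is used once or twice. Call two elements of $\mathbb Z_w$ *related* if their gates share a helper. An element is related to at most $C=2(d+2)$ elements, itself included.

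Fix a set $\Sigma\subseteq\mathbb Z_w$ of $\Delta$ *shifts* on which every nontrivial additive character has an average of modulus at most $\eta=O(1/\sqrt{\log M})$. By Hoeffding's inequality and a union bound, $\Delta$ random elements are distinct and have this property with positive probability. Exhaustive search finds such a set in time $2^{O(\log^3M)}$.

*Slots.* Each gate $g$ owns the $2r$ *slots* $(g,0),\dots,(g,2r-1)$. The helpers pick slots as follows.

- A vertex $u$ chooses a label $\alpha$. At each of its $d$ gates $g$ it picks the slots $(g,\,2j+E(\alpha)_j)$, for $0\le j<r$.
- An edge $e$ chooses a satisfying pair of labels. At its gate $g=(u,e)$ it picks the slots $(g,\,2j+1-E(\alpha')_j)$, for $0\le j<r$, where $\alpha'$ is its label for $u$.

An element $x\in\mathbb Z_w$ *sees* all slots picked by the two helpers of its gate. Since $G$ is loopless, these helpers have no other gate in common. So $x$ sees exactly

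$$(d+2)r-\operatorname{dist}\bigl(E(\alpha),E(\alpha')\bigr) \tag{2}$$

slots.

*The systems.* The layers are $I,V_0,H_1,V_1,\dots,H_\ell,V_\ell$. Here $I=\{0,\dots,Q-1\}$, each $V_i$ is a copy of $\mathbb Z_w$, and each $H_i$ is a copy of the set of helpers. The wiring is given by affine maps $\pi_0:\mathbb Z_w\to\mathbb Z_w$ and $\pi_1,\dots,\pi_\ell:\mathbb Z_w^3\to\mathbb Z_w$. The permitted parent sets are the following *full* sets and their subsets.

- For $x\in V_0$: the single input $\pi_0(x)\bmod Q$.
- For $x\in V_i$ with $i\ge1$: the two helpers of its gate in $H_i$.
- For a helper in $H_i$ and any one of its choices: all nodes $\pi_i(g,j,\sigma)\in V_{i-1}$, where $(g,j)$ is a picked slot and $\sigma\in\Sigma$.

We output one system for every tuple of maps in which each of $\pi_1,\dots,\pi_\ell$ has nonzero coefficients at $g$ and at $\sigma$. There are $w^{O(1)}$ systems, each with $O(w\Lambda)=O(wQ)$ possible arcs.

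Adding arcs destroys no path, so it suffices to consider DAGs with full parent sets. Fix the choices of the helpers, which may differ between stages. A *trace* from $x\in V_i$ selects a slot $(g,j)$ seen by $x$ and a shift $\sigma$, moves to $\pi_i(g,j,\sigma)\in V_{i-1}$, and continues in this way down to $V_0$. It ends at the input that is the parent of its node in $V_0$. An input is an ancestor of $x$ exactly when some trace from $x$ ends there.

*Proof of (ii).* Consider one stage. The labels chosen by the vertices violate at least a fraction $\gamma_0$ of the edges, and each violated edge has $\alpha\ne\alpha'$ at one of its gates. This affects at least a fraction $\gamma_0/4$ of $\mathbb Z_w$. By (2), the average number of slots seen is at most $(1-\gamma)(d+2)r$, where $\gamma=\gamma_0/(16(d+2))$.

Let $f_i(x)\in[0,1]$ be the number of traces from $x\in V_i$ divided by $\Lambda^i$, and let $\bar f_i$ be the mean of $f_i$. Thus $\bar f_0=1$. Write $\pi_i(g,j,\sigma)=y(g,j)+a\sigma$, and let $\tilde f(y)$ be the average of $f_{i-1}(y+a\sigma)$ over $\sigma\in\Sigma$. Then

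$$f_i(x)=\frac1{(d+2)r}\sum_{(g,j)\text{ seen by }x}\tilde f\bigl(y(g,j)\bigr).$$

Since $a\neq0$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_y|\tilde f(y)-\bar f_{i-1}|\le\eta w$. A slot is seen by at most $C$ elements, and for each of the $2r$ values of $j$ the map $g\mapsto y(g,j)$ is injective. Therefore

$$\bar f_i\ \le\ (1-\gamma)\bar f_{i-1}+\frac{2rC\eta}{(d+2)r}\ =\ (1-\gamma)\bar f_{i-1}+4\eta .$$

Choose a rational $\theta_0\in(0,1)$ with $\theta_0^2>1-\gamma$. Then $\bar f_\ell\le\theta_0^{2\ell}$ for large $M$. An output has no more input ancestors than traces, so the value is at most $\bar f_\ell\Lambda^\ell/Q\le\mu\theta_0^{2\ell}$.

*Proof of (i).* Let all helpers follow one satisfying labeling. Every slot is then picked by exactly one helper, so unrelated elements see disjoint sets of slots. By (2), every element has exactly $\Lambda$ pairs of a seen slot and a shift. Number these pairs in advance. The traces from an output are then indexed by $\{1,\dots,\Lambda\}^\ell$, regardless of the maps.

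Draw $\pi_0,\dots,\pi_\ell$ independently and uniformly from all affine maps. Such a map sends two distinct points to independent uniform values. Fix an output and two distinct indices. At the first stage where the indices differ, the two traces use distinct triples $(g,j,\sigma)$. The triples used at stage $i$ depend only on $\pi_{i+1},\dots,\pi_\ell$. If they are distinct, the traces move to related elements with probability at most $C/w$. Otherwise they move to unrelated elements, and their next triples are again distinct. Thus the traces meet in $V_0$ with probability at most $\ell C/w$.

Fix also an input, and let $T$ count the traces that end there. A given node of $V_0$ has this input as its parent with probability $\kappa=(1+O(Q/w))/Q$. Hence

$$\mathbb ET=\Lambda^\ell\kappa=\mu+o(1),\qquad 
\mathbb ET^2\le\mathbb ET+\Lambda^{2\ell}\Bigl(\kappa^2+\frac{\ell C\kappa}{w}\Bigr)=\mu+\mu^2+o(1),$$

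where we used $\Lambda^\ell=o(w)$. It follows that $\Pr(T>0)\ge\mu/(1+\mu)-o(1)$, uniformly over all pairs. The expected fraction of connected pairs satisfies the same bound. The tuples of maps that we do not output have total probability $O(1/w)$, which proves (i). □

### 3.3 From Paths to Ancestor Orders

Take a system from Lemma 2, of value $\nu$. Add a layer $K_0$ of $k$ *sources* before it and a layer of $h$ *sinks* after it, where $k/Q$ and $h/w$ are integers tending to infinity. From here on, $k$ denotes $|K_0|$ even when $K=N$.

Divide the sources evenly among the inputs, and the sinks evenly among the outputs. An input may take any subset of its own sources as parents. A sink belonging to output $y$ may take any subset of $K_0\cup\{y\}$.

Let $N$ be the resulting node set, and let $K$ be either $K_0$ or $N$. Denote by $c(R)$ the number of legal DAGs with $A_K^+=R$.

**Lemma 3.** *We have $\max_R\log_2c(R)=(\nu+o(1))\,kh$. For a given $R$, the number $c(R)$ can be computed in time $2^{O(n)}$.*

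*Proof.* Call an arc from a source to a sink *direct*. No path of length two or more contains a direct arc.

Take a legal DAG of the original system that attains $\nu$. Add all possible arcs from sources to inputs and from outputs to sinks. This connects $\nu kh$ source–sink pairs. Any subset of their direct arcs can be added without changing $A_K^+$, so $\max_Rc(R)\ge2^{\nu kh}$.

Conversely, fix $R$. The arcs that are not direct can be chosen in $2^{O(wQ+k+h)}=2^{o(kh)}$ ways. Each choice connects at most $\nu kh$ source–sink pairs. For every other pair, the direct arc must be present exactly when the pair belongs to $R$. Hence $c(R)\le2^{(\nu+o(1))kh}$.

Finally, every combination of permitted parent sets is acyclic. So $c(R)$ is the product, over $v$, of the number of sets $A_v\in\mathcal F_v$ satisfying (1). □

### 3.4 Realization by Data

Letting $\beta_v$ be the indicator of $\mathcal F_v$ gives an instance of the class Tables. For the class Counts we need data whose likelihood selects the legal DAGs. Say that a DAG *covers* a set $B$ if $B\subseteq A_v\cup\{v\}$ for some $v\in B$. Expanding a score over the covered sets is the idea behind characteristic imsets [19]. We show that the coefficients of this expansion can be prescribed.

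**Lemma 4.** *Let $n$ be large, and let $a_B\in\{-n^2,0,n^2\}$ be given for each nonempty $B\subseteq N$. In time $2^{O(n)}$ one can compute a contingency table of $m=2^{4n^2}$ binary data points whose BDeu score satisfies, for every DAG $A$,*

$$\ln p(D\mid A)=-n(m+1)\ln2+\sum_{B\text{ covered by }A}a_B+O(n).$$

*Proof.* Define $\epsilon_B>0$ by

$$\frac m2\,\epsilon_B^2=a_B+\frac12\ln\frac m{2\pi}+|B|\ln2 . \tag{3}$$

The right side is positive because $\frac12\ln m>1.38\,n^2$. Also $\epsilon_B=O(n/\sqrt m)$. Round each $\epsilon_B$ to a multiple of $2^n/m$. The resulting errors in (3), summed over all $B$, are $o(1)$. Give each $x\in\{\pm1\}^N$ the count

$$m2^{-n}\Bigl(1+\sum_{B\ne\emptyset}\epsilon_B\prod_{v\in B}x_v\Bigr).$$

These are positive integers with sum $m$.

Let $S\subseteq N$ and $q=2^{|S|}$. The marginal counts on $S$ are $m_x=(m/q)(1+\delta_x)$, where $\delta_x=\sum_{\emptyset\ne B\subseteq S}\epsilon_B\prod_{v\in B}x_v$. The numbers $\delta_x$ have mean zero and mean square $\sum_{\emptyset\neq B\subseteq S}\epsilon_B^2$, and $|\delta_x|=O(n2^n/\sqrt m)$.

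The BDeu local score of $v$ equals $\Phi(A_v\cup\{v\})/\Phi(A_v)$, where, in terms of the gamma function,

$$\Phi(S)=\frac1{m!}\prod_{x\in\{\pm1\}^S}\frac{\Gamma(m_x+1/q)}{\Gamma(1/q)} .$$

Uniformly for $a\in[0,1]$, Stirling's formula gives

$$\ln\Gamma(y+a)=y\ln y-y+(a-\tfrac12)\ln y+\tfrac12\ln2\pi+O(1/y).$$

We also have $q\ln\Gamma(1/q)=q\ln q+O(1)$ and $(1+\delta)\ln(1+\delta)=\delta+\delta^2/2+O(|\delta|^3)$. The error terms $m\max|\delta_x|^3$, $q\max|\delta_x|$ and $q^2/m$ are all $o(1)$. Therefore

$$\ln\Phi(S)=-(m+1)\ln q+\frac m2\sum_{\emptyset\ne B\subseteq S}\epsilon_B^2-\frac{q-1}2\ln\frac m{2\pi}-\frac q2\ln q+O(1).$$

The set $S$ has $q-1$ nonempty subsets, and $\sum_{B\subseteq S}|B|\ln2=(q/2)\ln q$. So (3) yields

$$\ln\Phi(S)=-(m+1)|S|\ln2+\sum_{\emptyset\ne B\subseteq S}a_B+O(1).$$

In the sum of the logarithms of the local scores, $a_B$ occurs once for each $v$ with $v\in B\subseteq A_v\cup\{v\}$. By acyclicity there is at most one such $v$. □

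To apply the lemma, add two new nodes $z_j,z_j'$, called *tags*, for each layer $j$ of the system in Section 3.3. A *tagged legal DAG* is a legal DAG together with arcs from $z_j$ and $z'_j$ to every node of layer $j$, for all $j$. The tags have no parents, and their descendants are determined by the ancestor order of the other nodes. Hence Lemma 3 also holds for tagged legal DAGs, with the $O(1)$ tags now included in $N$.

**Lemma 5.** *For either input class, one can construct in time $2^{O(n)}$ an instance for which some $Z>0$ satisfies, for all $R$,*

$$2^{-O(n)}c(R)\ \le\ Z\,p(R\mid D)\ \le\ 2^{O(n\log n)}c(R)+1 .$$

*Proof.* For Tables, a legal DAG has weight equal to its number of topological orderings, which lies between $1$ and $n!$. All other DAGs have weight zero.

For Counts, apply Lemma 4 with the following coefficients, where $v$ ranges over the nodes of layer $j$.

- The sets $\{v,z_j,z_j'\}$ get the *reward* $n^2$.
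- Each pair of a tag and a node outside its layer, other tags included, gets the *penalty* $-n^2$.
- Each set $\{v,z_j,z'_j\}\cup U$ gets the penalty $-n^2$, where $U\notin\mathcal F_v$ is a set of non-tag nodes other than $v$.

All other coefficients are zero. The cases do not conflict, since $\emptyset\in\mathcal F_v$.

We claim that a DAG collects all rewards and no penalty exactly when it is a tagged legal DAG. Suppose it does so. Tags are not adjacent to each other, so $\{v,z_j,z_j'\}$ can only be covered by making both tags parents of $v$. The tags have no further neighbors. The remaining parents of $v$ form a set in $\mathcal F_v$, as otherwise a penalty is incurred.

Conversely, a tagged legal DAG collects all rewards and covers no penalized pair. A set $\{v,z_j,z_j'\}\cup U$ could only be covered at a child of $z_j$, which lies in layer $j$. No arc lies within a layer, so this node is $v$. Then $U\subseteq A_v$, and so $U\in\mathcal F_v$. This proves the claim.

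After rescaling by a common factor, tagged legal DAGs have likelihood $e^{\pm O(n)}$, and all others have likelihood at most $e^{-n^2+O(n)}$. The prior weight of a DAG is its number of topological orderings, and these numbers sum to $n!\,2^{\binom n2}$. So the other DAGs have total weight below one for large $n$. □

### 3.5 Proofs of the Theorems

*Proof of Theorem 2.* Fix a rational $\theta\in(\theta_0,1)$. Apply Lemma 2 with $\tau=1/(\ell+1)$ and $\mu=\theta_0^{-\ell}-1$. Its two thresholds are

$$\nu_1=\frac\mu{1+\mu}=1-\theta_0^\ell,\qquad \nu_0=\mu\theta_0^{2\ell}=\theta_0^\ell(1-\theta_0^\ell).$$

Thus $\nu_1-\nu_0=(1-\theta_0^\ell)^2=(1-\theta^\ell)^2+2\xi$ for a constant $\xi>0$.

Extend each system with $h=w\lceil\log M\rceil$ sinks and $k=Q\lceil h/Q\rceil$ sources, and let $K=N$. Then

$$n=(2+o(1))h=M^{\ell/(\ell+1)+o(1)},\qquad kh=(1+o(1))\,n^2/4,\qquad n\log n=o(kh).$$

Suppose that an algorithm with the stated ratio and running time exists. For each system, run it on the instance of Lemma 5 and compute $c(R)$ for its output $R$. Accept the formula if some output has $\log_2c(R)>(\nu_0+\xi)kh$.

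For large $M$, Lemmas 2(ii) and 3 show that an unsatisfiable formula is never accepted. If the formula is satisfiable, consider the system of Lemma 2(i). By Lemmas 3 and 5, an output within the stated ratio satisfies

$$\log_2\bigl(Z\,p(R\mid D)\bigr)\ \ge\ \bigl(\nu_1-(1-\theta^\ell)^2-o(1)\bigr)kh=(\nu_0+2\xi-o(1))\,kh .$$

The upper bound in Lemma 5 gives the same estimate for $\log_2c(R)$. So the formula is accepted, with probability at least $2/3$ if the algorithm is randomized.

Apart from the calls to the algorithm, the procedure takes time $2^{M^{1-\tau+o(1)}}$. The polynomially many calls each take time $2^{O(n^{1+1/\ell-\varepsilon})}$, and $n^{1+1/\ell-\varepsilon}=M^{1-\varepsilon\ell/(\ell+1)+o(1)}$. This contradicts SH. □

*Proof of Theorem 3.* Repeat the argument with $\ell=1$, $\tau=\alpha/(1+\alpha)$, $k=Q\lceil\log M\rceil$, $h=w\lceil\log M\rceil$ and $K=K_0$. Now $n=(1+o(1))h=M^{1-\tau+o(1)}$ and $k=M^{\tau+o(1)}=n^{\alpha+o(1)}$. Hence $kh=(1+o(1))kn=M^{1+o(1)}$ and $n\log n=o(kh)$. The same test decides satisfiability in time $2^{M^{\max\{1-\tau,\,1-\varepsilon\}+o(1)}}$, contradicting SH. □

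## 4 Discussion

Parviainen and Koivisto [14] showed that exact Bayesian averaging can go beyond modular features by remembering the descendants of a source. Under SH, this method is essentially optimal for finding the most probable descendant sets of polynomially many sources. Under randomized SH, no single-exponential method for the entire ancestor order has a better worst-case constant than one posterior sample. This covers every rule that assembles an order, in single-exponential time, from exact arc or pairwise ancestor probabilities.

The hard instances lie near the two extremes of posterior concentration. Those in Theorem 2 have $2^{(1+o(1))n^2/4}$ legal DAGs, so their best ancestor order has probability $2^{-(1-\nu+o(1))n^2/4}$. Under SH, one therefore cannot tell in single-exponential time whether some order has probability at least $2^{-\varepsilon n^2}$ or all have probability at most $2^{-(1/4-\varepsilon)n^2}$. No distribution on partial orders can be much flatter than the latter.

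These are worst-case results, and they have two restrictions. First, the indegree must grow, since a constant bound leaves only $2^{O(n\log n)}$ DAGs. Second, our BDeu instances have $2^{4n^2}$ data points, so the bounds concern the work that remains once the data have been counted.

Two questions remain open. One is whether the constant $1/4$ is still optimal for BDeu with only $2^{O(n)}$ data points. The other is whether the trade-off in Theorem 2 is real: can ratio $2^{(1/4-\varepsilon)n^2}$ be achieved in time $2^{O(n^{2-\varepsilon})}$ for some $\varepsilon>0$?
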